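\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,algorithm,float,algpseudocode,microtype}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[1]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rr}{{\rm r}}
\newcommand{\cc}{{\rm c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
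\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Moment Budgets Force Low-Rank Decisions:\\ Exact Dimension Reduction and Minimax Rates in Distributionally Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributionally robust decisions when input perturbations $z\in\R^d$ obey a matrix second-moment budget $\E[zz^\top]\preceq B$, and we show that this budget forces low rank. For every nonnegative loss and every nominal distribution with input covariance $\Sigma$, any predictor can be composed with an affine projection of rank at most $k_*$ without increasing its worst-case risk, where $k_*$ is the number of positive eigenvalues of $\Sigma-B$. The bound is attained for every $\Sigma$ and $B$. As a consequence, robust learning escapes the curse of dimensionality with no smoothness or structural assumption. For inputs in the unit ball and $B=\rho^2I$, the minimax excess risk relative to all measurable randomized classifiers has order $n^{-2/k}$ with $k=\min\{d,\lceil\rho^{-2}\rceil-1\}$ when $k\ge5$, and order $n^{-1/2}$ up to a logarithm otherwise. A semidefinite program attains these rates. If the operator norm of $\E[zz^\top]$ is replaced by a Schatten $p$-norm with $p<\infty$, the best dimension-free rate is exactly $(\log n)^{1-p}$, which is constant for the Wasserstein budget.
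\end{abstract}

\section{Introduction}\label{sec:intro}

In distributionally robust optimization (DRO), a decision is judged by its expected loss under the least favorable member of a family of distributions. We consider prediction problems in which this family is generated by moving the input. An observation $\xi=(x,y)$ with $x\in\R^d$ is drawn from a nominal distribution $\PP$, an adversary draws a displacement $z$ from a conditional distribution $q(\cdot\mid\xi)$, and a predictor $h$ incurs the loss $\ell(h(x+z),y)$. Under a \emph{moment budget} $B\succ0$, the problem is
\begin{equation}\label{eq:problem}
 \inf_{h\in\mathcal H}R^{\rm M}(h),\qquad
 R^{\rm M}(h):=\sup_{q:\ \E_q[zz^\top]\preceq B}\E_q\,\ell(h(x+z),y).
\end{equation}
The \emph{Wasserstein budget} $\E_q\|z\|^2\le\rho^2$ constrains only the trace of the same matrix.

Zhu, Wu, and Xie \cite{zhu2026} recently analyzed the inner supremum under both budgets for matrix inputs $x=\vecop(X)$, with displacements confined to a shared low-rank support $Z=UCV^\top$. They call a support \emph{lossless} if it preserves the worst-case risk. Under the moment budget, they assume that the loss depends on the input through a few given features $S_0^\top x$, and they prove that every support containing $\range(BS_0)$ is then lossless. The decision is held fixed in their work. For an arbitrary decision the feature assumption can fail, and no small lossless support need exist.

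We show that low-dimensional feature structure need not be assumed once the decision is optimized, because the moment budget produces it. We only require $\mathcal H$ to be \emph{affine invariant}, meaning that $h\circ T\in\mathcal H$ for every $h\in\mathcal H$ and every affine map $T:\R^d\to\R^d$. With $\Sigma$ the covariance of $x$, the relevant dimension is
\begin{equation}\label{eq:kstar}
 k_*:=\#\{j:\lambda_j(\Sigma-B)>0\}
 =\#\{j:\lambda_j(B^{-1/2}\Sigma B^{-1/2})>1\}\le\tr(B^{-1}\Sigma).
\end{equation}
The following examples indicate the scope of this setting.

\begin{example}[Networks and nonparametric rules]\label{ex:network}
The class of all measurable predictors is affine invariant. So is every neural network architecture that begins with an unconstrained affine layer $x\mapsto Wx+b$. Composing such a network with an affine projection of rank $k$ gives a first layer of rank at most $k$ and leaves all later layers unchanged.
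\end{example}

\begin{example}[Spatial fields at increasing resolution]\label{ex:field}
Let $X$ record a bounded field on an $m\times m$ grid, scaled so that $\|X\|_F\le1$. The budget $B=\rho^2I$ lets every unit-norm spatial pattern move by $\rho$ in root mean square. The dimension $d=m^2$ grows as the grid is refined, while $k_*<\rho^{-2}$ at every resolution.
\end{example}

We ask two questions about \eqref{eq:problem}. How many directions of the input does a robust decision need? How many observations are needed to learn that decision? After establishing duality and an inequality that prices the removal of features (Section~\ref{sec:model}), we obtain the following answers.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Rank collapse and lossless supports.}
Every predictor is dominated in worst-case risk by its composition with an affine projection of rank at most $k_*$ (Theorem~\ref{thm:collapse}). No convexity or continuity is needed. Problem \eqref{eq:problem} can therefore be restricted, at no cost, to predictors with a lossless support of dimension at most $k_*$ (Corollary~\ref{cor:lossless}). The number of features cannot be reduced for any $\Sigma$ and $B$ (Proposition~\ref{prop:sharp}). A row--column version of the budget yields lossless supports of the form $UCV^\top$ whose dimensions do not depend on the size of the matrix (Theorem~\ref{thm:rc}).

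\item \emph{Dimension-free learning.}
For bounded inputs, bounded losses, and finitely many labels, empirical robust minimization followed by one projection has excess risk $O(n^{-2/k_*})$ if $k_*\ge5$ and $O(n^{-1/2}\log n)$ otherwise (Theorem~\ref{thm:learning}). The constants depend on neither $d$ nor $\mathcal H$. For classification over all measurable rules with a fixed number of labels, the method is a semidefinite program of polynomial size (Proposition~\ref{prop:sdp}).

\item \emph{Minimax rates.}
These exponents are optimal. Over all distributions on the unit ball, the exponent is determined by the largest integer $k\le d$ with $k\rho^2<1$ (Theorem~\ref{thm:minimax}). For the Schatten budgets that interpolate between the Wasserstein budget ($p=1$) and the moment budget ($p=\infty$), the dimension-free minimax rate is $(\log n)^{1-p}$ for every finite $p$ (Theorem~\ref{thm:schatten}). The moment budget is thus the only member of this family with a dimension-free polynomial rate.
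\end{itemize}

\subsection{Related work}

\emph{Dimension reduction in DRO.}
Principal components give approximations of moment-based DRO with controlled error \citep{cheng2018,cheramin2022}. Jiang et al.\ \cite{jiang2026} obtain exact reductions for convex piecewise linear losses, with a rank bound in terms of the number of pieces. Nietert, Goldfeld, and Shafiee \cite{nietert2024} and Zhu, Wu, and Xie \cite{zhu2026} obtain exact reductions when the loss is assumed to factor through low-dimensional features. Our rank bound does not involve the loss. Approximately low-rank weights have been observed after adversarial training \citep{langenberg2019}, and kernel learning returns exactly low-rank solutions when the regression function itself is low-dimensional \citep{chen2023}. For $B=\rho^2I$, the number $k_*$ is familiar as the number of active components in Gaussian reverse water-filling \citep{cover2006}, and our sharpness example uses the test channel from that theory.

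\emph{Matrix-valued transport budgets.}
For $B=\rho^2I$, the ambiguity set in \eqref{eq:problem} is a ball, with labels held fixed, in the subspace robust Wasserstein distance of Paty and Cuturi \cite{paty2019} with subspace dimension one. Schatten norm variants appear in \cite{dhouib2020}. Vasan \cite{vasan2025} shows that the worst-case dimension-free rate of empirical measures in the subspace robust distance lies between $(\log n)^{-1/2}$ and $(\log\log n/\log n)^{1/2}$. The upper bound there uses the fact that discarding low-variance principal components is cheap in this distance. That truncation has a positive error, and approximating the whole distribution gives only logarithmic rates. We use a projection adapted to the predictor, which has no error and leads to polynomial rates.

\emph{Statistical guarantees for robust learning.}
Generalization bounds for Wasserstein DRO typically apply uniform convergence to the dual objective and depend on the complexity of the hypothesis class \citep{lee2018,sinha2018}. We follow the same dual route. We bound the complexity through the entropy of convex functions, as is done for empirical transport costs \citep{chizat2020,hundrieser2024}; applied in the ambient space, this gives the rate $n^{-2/d}$. Minimax rates for pointwise attacks under smoothness conditions also depend on $d$ \citep{zhang2026}. Finite convex reformulations of robust testing and classification are known for a fixed transport cost \citep{gao2018,bhagoji2019,trillos2023}. Proposition~\ref{prop:sdp} adapts the multimarginal formulation of \cite{trillos2023} to a cost matrix that is itself a variable.

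\subsection{Organization}
Section~\ref{sec:model} contains the duality and feature elimination lemmas. Section~\ref{sec:collapse} proves the rank bounds. Section~\ref{sec:learning} analyzes the learning algorithm, and Section~\ref{sec:minimax} determines the minimax rates.

\subsection{Notation}
Vectors carry the Euclidean norm, and $\BB$ is the closed unit ball of $\R^d$. For $\Lambda\succeq0$, we write $\langle u,v\rangle_\Lambda:=u^\top\Lambda v$ and $\|u\|_\Lambda^2:=\langle u,u\rangle_\Lambda$. The eigenvalues $\lambda_j(M)$ of a symmetric matrix are listed in decreasing order, $\|M\|_p$ is their $\ell_p$ norm, and $p'$ is the exponent conjugate to $p$. The pseudoinverse of $A$ is $A^\dagger$, and $t_+:=\max\{t,0\}$. Expectation under $\PP(d\xi)q(dz\mid\xi)$ is written $\E_q$. We write $\PP_n$ for the empirical distribution of $n$ independent observations and $\PP f:=\int f\,d\PP$. Expectations over the sample are outer expectations if the integrand is not measurable.

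\section{Priced Losses}\label{sec:model}

The label space $\mathcal Y$ and the action space $\mathcal A$ are standard Borel spaces, the loss $\ell:\mathcal A\times\mathcal Y\to[0,\infty)$ is Borel, and a predictor is a Borel map $h:\R^d\to\mathcal A$. The input has mean $\mu$ and finite covariance $\Sigma$. We say that $h$ \emph{has at most $k$ features} if $h(x)=g(S_0^\top x)$ for some $g$ and some matrix $S_0$ with at most $k$ orthonormal columns. Besides $R^{\rm M}$, we consider the risks
\begin{equation}\label{eq:schatten-risk}
 R^{(p)}(h):=\sup_{q:\ \|\E_q[zz^\top]\|_p\le\rho^2}\E_q\,\ell(h(x+z),y),\qquad 1\le p\le\infty .
\end{equation}
The case $p=1$ is the Wasserstein budget, and $p=\infty$ is the moment budget with $B=\rho^2I$. For a multiplier $\Lambda\succeq0$, define the priced loss and the dual objective
\[
 \phi_{h,\Lambda}(x,y):=\sup_z\bigl\{\ell(h(x+z),y)-\|z\|_\Lambda^2\bigr\}\ge0,
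 \qquad
 \mathcal D(h,\Lambda):=\tr(\Lambda B)+\PP\phi_{h,\Lambda}.
\]

\subsection{Duality}
The following lemma is a version of standard duality results; see \cite{blanchet2019} and \citep[Proposition~2.3]{zhu2026}. We include a proof because our losses are only measurable.

\begin{lemma}[Strong duality]\label{lem:duality}
Let $z$ range over a Euclidean space, let $f(\xi,z)\ge0$ be Borel, and let $W$ be a continuous map into the positive semidefinite matrices with $W(0)=0$. Let $\rho>0$ and $1\le p\le\infty$. If $R:=\sup\{\E_qf:\|\E_qW(z)\|_p\le\rho^2\}$ is finite, then
\[
 R=\min_{\Lambda\succeq0}\Bigl\{\rho^2\|\Lambda\|_{p'}+\E\sup_z\bigl[f(\xi,z)-\tr(\Lambda W(z))\bigr]\Bigr\}.
\]
If $R=\infty$, the expression in braces is infinite for every $\Lambda\succeq0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:duality}]
H\"older's inequality gives $\tr(\Lambda\E_qW)\le\rho^2\|\Lambda\|_{p'}$ for feasible $q$, so every $\Lambda\succeq0$ yields an upper bound on $R$. Suppose $R<\infty$. Let $\mathcal S$ be the set of pairs $(M,t)$ such that $M\succeq\E_qW$ and $t\le\E_qf$ for some $q$ under which $z$ is bounded. Mixing conditional distributions shows that $\mathcal S$ is convex. Schatten norms are monotone on the positive semidefinite cone, so $\mathcal S$ is disjoint from the convex set $\{(M,t):\|M\|_p\le\rho^2,\ t>R\}$. Separation gives $(\Lambda,\beta)\ne0$ with $\beta\ge0$ and
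\begin{equation}\label{eq:separation}
 \beta t-\tr(\Lambda M)\le\beta R-\rho^2\|\Lambda\|_{p'}\qquad\text{for all }(M,t)\in\mathcal S.
\end{equation}
Since $M$ can be increased freely, $\Lambda\succeq0$. If $\beta=0$, then $(0,0)\in\mathcal S$ forces $\Lambda=0$. We may therefore take $\beta=1$.

For $j\ge1$, let $\phi_j(\xi):=\sup_{\|z\|\le j}[\min\{f(\xi,z),j\}-\tr(\Lambda W(z))]$. By \citep[Propositions~7.47 and~7.50]{bertsekas1978}, this function is universally measurable and admits a universally measurable $1/j$-maximizer, which agrees almost surely with a Borel map. Using this map in \eqref{eq:separation} gives $\E\phi_j-1/j\le R-\rho^2\|\Lambda\|_{p'}$. The functions $\phi_j$ are nonnegative and increase to the unrestricted supremum, so monotone convergence completes the proof.
\end{proof}

Taking $W(z)=B^{-1/2}zz^\top B^{-1/2}$ with $p=\infty$ and $\rho=1$, or taking $W(z)=zz^\top$, we obtain
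\begin{equation}\label{eq:dual}
 R^{\rm M}(h)=\min_{\Lambda\succeq0}\mathcal D(h,\Lambda),\qquad
 R^{(p)}(h)=\min_{\Lambda\succeq0}\bigl\{\rho^2\|\Lambda\|_{p'}+\PP\phi_{h,\Lambda}\bigr\}.
\end{equation}

\subsection{Feature elimination}
Suppose that a predictor replaces some features of its input by their means. The multiplier then no longer has to price those features. The next lemma shows that the priced loss rises by at most what the adversary would have paid to make the same replacement. The projection must be orthogonal in the geometry of the multiplier, so that no cross term appears.

\begin{lemma}[Feature elimination]\label{lem:elimination}
Let $\Lambda\succeq0$ and $A:=\Lambda^{1/2}$, and let $P$ be an orthogonal projector with $\range(P)\subseteq\range(A)$. For $t\in[0,1]$, set
\begin{equation}\label{eq:elimination-def}
 \Pi:=A^\dagger PA,\qquad \Gamma:=A(I-P)A,\qquad
 h_t(x):=h\bigl(x-t(I-\Pi)(x-\mu)\bigr),\qquad \Lambda_t:=\Lambda-t\Gamma.
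\end{equation}
Then $\Pi^2=\Pi$, $\Lambda_t\succeq0$, $\rank\Pi=\rank\Lambda_1=\rank P$, and
\[
 \phi_{h_t,\Lambda_t}(x,y)\le\phi_{h,\Lambda}(x,y)+t\|x-\mu\|_\Gamma^2\qquad\text{for all }(x,y).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:elimination}]
The range condition gives $AA^\dagger P=P$, and hence $A\Pi=PA$. Together with $\Lambda_1=APA$, this yields the algebraic claims. For any $z$, we have $h_t(x+z)=h(x+z')$ with $z':=z-t(I-\Pi)(x+z-\mu)$, and
\[
 Az'=PAz+(I-P)A\bigl[(1-t)z-t(x-\mu)\bigr].
\]
The two terms are orthogonal. By convexity of $\|\cdot\|_\Gamma^2$,
\[
 \|z'\|_\Lambda^2=\|z\|_{\Lambda-\Gamma}^2+\|(1-t)z-t(x-\mu)\|_\Gamma^2
 \le\|z\|_{\Lambda_t}^2+t\|x-\mu\|_\Gamma^2 .
\]
Therefore
\[
 \ell(h_t(x+z),y)-\|z\|_{\Lambda_t}^2
 \le\ell(h(x+z'),y)-\|z'\|_\Lambda^2+t\|x-\mu\|_\Gamma^2
 \le\phi_{h,\Lambda}(x,y)+t\|x-\mu\|_\Gamma^2 .
\]
It remains to take the supremum over $z$.
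\end{proof}

\section{Rank Collapse}\label{sec:collapse}

\subsection{Moment budgets}
Eliminating features saves $\tr(\Gamma B)$ in the dual objective and costs at most $\tr(\Gamma\Sigma)$. Choosing the best projector gives our main structural result.

\begin{theorem}[Rank collapse under moment budgets]\label{thm:collapse}
Let $h$ be a predictor and $\Lambda\succeq0$, and set $H:=\Lambda^{1/2}(\Sigma-B)\Lambda^{1/2}$. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $H$ with positive eigenvalues, and let $\gamma:=\sum_j(-\lambda_j(H))_+$. With the notation of \eqref{eq:elimination-def},
\begin{equation}\label{eq:collapse}
 \rank\Pi=\rank\Lambda_1\le k_*,\qquad
 \mathcal D(h_t,\Lambda_t)\le\mathcal D(h,\Lambda)-t\gamma\quad\text{for all }t\in[0,1].
\end{equation}
In particular, if $R^{\rm M}(h)<\infty$ and $\Lambda$ is optimal in \eqref{eq:dual}, then $h_1(x)=h(\mu+\Pi(x-\mu))$ has at most $k_*$ features and
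\[
 R^{\rm M}(h_1)\le R^{\rm M}(h)-\gamma .
\]
If, in addition, $R^{\rm M}(h\circ T)\ge R^{\rm M}(h)$ for all affine maps $T$ near the identity, then $\rank\Lambda\le\#\{j:\lambda_j(\Sigma-B)\ge0\}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Since $\range(P)\subseteq\range(H)\subseteq\range(A)$, Lemma~\ref{lem:elimination} applies. For every nonzero $v\in\range(P)$, we have $(Av)^\top(\Sigma-B)(Av)=v^\top Hv>0$. Thus $\Sigma-B$ is positive definite on a subspace of dimension $\rank P$, and $\rank P\le k_*$ by the Courant--Fischer theorem. Integrating the inequality of Lemma~\ref{lem:elimination} gives
\[
 \mathcal D(h_t,\Lambda_t)\le\mathcal D(h,\Lambda)+t\tr[\Gamma(\Sigma-B)],
 \qquad \tr[\Gamma(\Sigma-B)]=\tr[(I-P)H]=-\gamma .
\]
This proves \eqref{eq:collapse}. If $\Lambda$ is optimal, \eqref{eq:dual} yields $R^{\rm M}(h_t)\le R^{\rm M}(h)-t\gamma$ for all $t\in[0,1]$. Under the local optimality condition, taking $t>0$ small forces $\gamma=0$. Then $H\succeq0$, so $\Sigma-B$ is positive semidefinite on $\range(\Lambda)$, which gives the last claim.
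\end{proof}

The last claim applies to every local minimum with finite risk of a network in Example~\ref{ex:network}. For global optimization, the theorem supplies a low-dimensional feature space, and with it a small lossless support.

\begin{corollary}[Lossless supports at the robust optimum]\label{cor:lossless}
If $\mathcal H$ is affine invariant, then
\[
 \inf_{h\in\mathcal H}R^{\rm M}(h)=\inf\{R^{\rm M}(h):h\in\mathcal H\text{ has at most }k_*\text{ features}\},
\]
and the second infimum is attained whenever the first is. If $h(x)=g(S_0^\top x)$, restricting the displacements to $\range(BS_0)$ does not change $R^{\rm M}(h)$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:lossless}]
The first statement follows from Theorem~\ref{thm:collapse} because $h_1\in\mathcal H$. The second is the sufficiency part of \citep[Theorem~3.1]{zhu2026}, which needs no smoothness. Indeed, $L:=BS_0(S_0^\top BS_0)^{-1}S_0^\top$ satisfies $S_0^\top L=S_0^\top$ and $LBL^\top\preceq B$. Replacing $z$ by $Lz$ thus preserves both the loss and feasibility.
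\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $\Sigma\succeq0$ and $B\succ0$ with $k_*\ge1$, there are a loss and a nominal distribution with input covariance $\Sigma$ such that the infimum of $R^{\rm M}$ over predictors with at most $k_*-1$ features is strictly larger than its infimum over all predictors.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
After a linear change of variables, $B=I$ and $\Sigma=\diag(\sigma_1^2,\dots,\sigma_d^2)$ with decreasing entries. Let $x=x'+w$, where $x'$ and $w$ are independent centered Gaussian vectors with diagonal covariances $(\sigma_j^2-1)_+$ and $\min\{\sigma_j^2,1\}$. Take $y=x$ and $\ell(a,y)=\|a-y\|^2$. The displacement $z=-w$ is feasible, so
\[
 R^{\rm M}(h)\ge\sum_j\min\{\sigma_j^2,1\}+\E\|h(x')-x'\|^2 .
\]
The projection onto the first $k_*$ coordinates has risk at most $\sum_j\min\{\sigma_j^2,1\}$. Now suppose $h(x)=g(S_0^\top x)$, where $S_0$ has fewer than $k_*$ columns. There is a unit vector $v$ supported on the first $k_*$ coordinates such that $v^\top x'$ is uncorrelated with $S_0^\top x'$, and hence independent of it. Consequently, $\E\|h(x')-x'\|^2\ge\E(v^\top x')^2\ge\sigma_{k_*}^2-1>0$.
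\end{proof}

\begin{remark}[The features are not principal components]
The covariance bounds the number of features but does not determine their directions. Let $B=I_2$, $\mu=0$, $\Sigma=\diag(4,1/4)$, and $y=x_1+x_2$, so that $k_*=1$. Under the squared loss, the risk of $x\mapsto\theta^\top x$ is the square of $(4(1-\theta_1)^2+(1-\theta_2)^2/4)^{1/2}+\|\theta\|$. The point $\theta=0$ is worse than $(1,0)$, and the derivative in $\theta_2$ is negative at every other point with $\theta_2=0$. The best linear predictor therefore uses the low-variance coordinate.
\end{remark}

\subsection{Shared row and column spaces}
For matrix inputs, each feature in Theorem~\ref{thm:collapse} is a matrix that may have full rank. This cannot be avoided under a budget on $\vecop(Z)$. To see this, let $y$ be a uniform sign, $X=yI_m/\sqrt m$, and $B=\rho^2I$ with $\rho<1$. Under the squared loss, the predictor $\tr(X)/\sqrt m$ has risk $\rho^2$. If $U$ has $r\le\rho^2m$ orthonormal columns, the displacement $Z=-UU^\top X$ is feasible, so every function of $U^\top X$ has risk at least one.

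Shared row and column spaces do emerge when the budget is imposed along the two axes. For $X\in\R^{m_1\times m_2}$ and $\rho_\rr,\rho_\cc>0$, let $R^{\rm RC}(h)$ be the worst-case risk over displacements
\begin{equation}\label{eq:rc}
 Z=Z_\rr+Z_\cc,\qquad \E_q[Z_\rr Z_\rr^\top]\preceq\rho_\rr^2I_{m_1},\qquad \E_q[Z_\cc^\top Z_\cc]\preceq\rho_\cc^2I_{m_2}.
\end{equation}
This ambiguity set contains the Wasserstein ball of radius $\rho_\rr+\rho_\cc$. Here we regard $\mu=\E X$ as a matrix and write $\sigma^2:=\E\|X-\mu\|_F^2$.

\begin{theorem}[Rank collapse under row--column budgets]\label{thm:rc}
For every predictor $h$ with $R^{\rm RC}(h)<\infty$, there are $U\in\R^{m_1\times r}$ and $V\in\R^{m_2\times s}$ with orthonormal columns, where $0\le r\le\sigma^2/\rho_\rr^2$ and $0\le s\le\sigma^2/\rho_\cc^2$, such that
\[
 h'(X):=h\bigl(\mu+UU^\top(X-\mu)VV^\top\bigr)\quad\text{satisfies}\quad R^{\rm RC}(h')\le R^{\rm RC}(h).
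\]
Moreover, restricting the displacements to the form $UCV^\top$ does not change $R^{\rm RC}(h')$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:rc}]
Apply Lemma~\ref{lem:duality} with $W=\diag(Z_\rr Z_\rr^\top/\rho_\rr^2,\,Z_\cc^\top Z_\cc/\rho_\cc^2)$, $p=\infty$, and $\rho=1$. It shows that $R^{\rm RC}(h)$ is the minimum over $A_\rr,A_\cc\succeq0$ of
\begin{equation}\label{eq:rc-dual}
 \rho_\rr^2\|A_\rr\|_F^2+\rho_\cc^2\|A_\cc\|_F^2
 +\E\sup_{Z_\rr,Z_\cc}\bigl\{\ell(h(X+Z_\rr+Z_\cc),y)-\|A_\rr Z_\rr\|_F^2-\|Z_\cc A_\cc\|_F^2\bigr\}.
\end{equation}
Fix a minimizer and write $\bar X:=X-\mu$. From an orthonormal eigenbasis of $A_\rr$, collect in $U$ the vectors $u$ with $\E\|\bar X^\top u\|^2>\rho_\rr^2$. From one of $A_\cc$, collect in $V$ the vectors $v$ with $\E\|\bar Xv\|^2>\rho_\cc^2$. These expectations sum to $\sigma^2$ over each basis, which gives the bounds on $r$ and $s$.

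Let $P_\rr:=UU^\top$ and $P_\cc:=VV^\top$. For any $Z_\rr,Z_\cc$, we have $h'(X+Z_\rr+Z_\cc)=h(X+Z_\rr'+Z_\cc')$, where
\[
 Z_\rr':=P_\rr Z_\rr P_\cc-(I-P_\rr)\bar X,\qquad
 Z_\cc':=P_\rr Z_\cc P_\cc-P_\rr\bar X(I-P_\cc).
\]
Since $P_\rr$ commutes with $A_\rr$ and $P_\cc$ commutes with $A_\cc$, orthogonality gives
\begin{align*}
 \|A_\rr Z_\rr'\|_F^2&\le\|A_\rr P_\rr Z_\rr\|_F^2+\|A_\rr(I-P_\rr)\bar X\|_F^2,\\
 \|Z_\cc'A_\cc\|_F^2&\le\|Z_\cc P_\cc A_\cc\|_F^2+\|\bar X(I-P_\cc)A_\cc\|_F^2.
\end{align*}
By the choice of $U$ and $V$, the last terms have expectations at most $\rho_\rr^2\|A_\rr(I-P_\rr)\|_F^2$ and $\rho_\cc^2\|(I-P_\cc)A_\cc\|_F^2$. These are exactly the amounts saved in the first two terms of \eqref{eq:rc-dual} when $(h,A_\rr,A_\cc)$ is replaced by $(h',A_\rr P_\rr,P_\cc A_\cc)$. The replacement therefore does not increase \eqref{eq:rc-dual}, and $R^{\rm RC}(h')\le R^{\rm RC}(h)$. Finally, replacing $(Z_\rr,Z_\cc)$ by $(P_\rr Z_\rr P_\cc,P_\rr Z_\cc P_\cc)$ preserves \eqref{eq:rc} and the output of $h'$.
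\end{proof}

\section{Dimension-Free Learning}\label{sec:learning}

We return to the moment budget and suppose that $\PP$ is known only through independent observations $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge3$.

\begin{assumption}[Bounded inputs and loss]\label{ass:bounded}
We have $\|x\|\le1$ almost surely, $|\mathcal Y|=K<\infty$, $0\le\ell\le1$, and $B=\rho^2I$ with $0<\rho<1$.
\end{assumption}

A general budget reduces to this case by a linear change of variables whenever $\|B^{-1/2}x\|\le1/\rho$. Define
\[
 k(\rho):=\lceil\rho^{-2}\rceil-1,\qquad
 \varepsilon_k(n):=\begin{cases}n^{-1/2}\log n,&k\le4,\\ n^{-2/k},&k\ge5.\end{cases}
\]
Thus $k(\rho)$ is the largest integer $k$ with $k\rho^2<1$. Since $\tr\Sigma\le1$, we always have $k_*\le\min\{d,k(\rho)\}$.

\subsection{Empirical minimization and excess risk}
Theorem~\ref{thm:collapse} holds for every nominal distribution, and in particular for $\PP_n$. We enlarge the budget slightly, so that no eigenvalue gap is needed to compare the empirical rank with $k_*$.

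\begin{algorithm}[H]
\caption{Empirical robust minimization with feature elimination}\label{alg:learning}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A sample of size $n$, a radius $\rho$, and an affine invariant class $\mathcal H$.
\State Set $\tau:=6\sqrt{\log n/n}$, $\widehat B:=(\rho^2+\tau)I$, and $\widehat{\mathcal D}(h,\Lambda):=\tr(\Lambda\widehat B)+\PP_n\phi_{h,\Lambda}$.
\State Find $h\in\mathcal H$ and $\Lambda\succeq0$ that minimize $\widehat{\mathcal D}$ to within $1/n$.
\State Let $(\widehat h,\widehat\Lambda)$ be the pair $(h_1,\Lambda_1)$ of Theorem~\ref{thm:collapse}, applied to $\PP_n$ and $\widehat B$.
\State \Return $\widehat h$ and the risk estimate $\widehat R:=\widehat{\mathcal D}(\widehat h,\widehat\Lambda)$.
\end{algorithmic}
\end{algorithm}

The analysis rests on the fact that a priced loss with a low-rank multiplier is a regular function of a few variables, however irregular the predictor is.

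\begin{lemma}[Uniform convergence at low rank]\label{lem:uniform}
Under Assumption~\ref{ass:bounded}, let
\[
 \Delta_k:=\sup\bigl\{|(\PP_n-\PP)\phi_{h,\Lambda}|:\ h\text{ a predictor},\ \Lambda\succeq0,\ \rank\Lambda\le k,\ \tr\Lambda\le2\rho^{-2}\bigr\}.
\]
Then $\E\Delta_k\le C\varepsilon_k(n)$, where $C$ depends only on $k$, $\rho$, and $K$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
We may assume $k\ge1$. Write $\Lambda=F^\top F$ with $F\in\R^{k\times d}$ and $\|F\|_F\le b:=\sqrt2/\rho$. Since $\phi_{h,\Lambda}\ge0$,
\[
 \phi_{h,\Lambda}(x,y)=g_y(Fx),\qquad
 g_y(u):=\sup_{x'}\bigl(\ell(h(x'),y)-\|u-Fx'\|^2\bigr)_+,\quad u\in\R^k .
\]
Each function under the supremum takes values in $[0,1]$, is $2$-Lipschitz, and becomes convex after adding $\|u\|^2$. The same is therefore true of $g_y$. By Bronshtein's theorem \citep{bronshtein1976}, a uniformly bounded and uniformly Lipschitz family of convex functions on a cube in $\R^k$ has an $\epsilon$-cover in the supremum norm of log-cardinality $O(\epsilon^{-k/2})$. We apply this on $[-b,b]^k$ for each label.

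Next, fix the sample and consider the set $\mathcal T:=\{n^{-1/2}(Fx_i)_{i\le n}:\|F\|_F\le b\}\subset\R^{kn}$. With independent standard Gaussian vectors $\zeta_i\in\R^k$, its Gaussian width is
\[
 w(\mathcal T)=bn^{-1/2}\,\E\Bigl\|\sum_i\zeta_ix_i^\top\Bigr\|_F\le b\sqrt k .
\]
By Sudakov's inequality \citep[Chapter~5]{wainwright2019}, $\mathcal T$ has an $\epsilon$-cover of log-cardinality $O(w(\mathcal T)^2/\epsilon^2)$. Because $g_y$ is $2$-Lipschitz, the two covers combine into a cover of the priced losses in $L^2(\PP_n)$. For $\epsilon\le1$, its log-cardinality is at most $C\epsilon^{-\bar k/2}$, where $\bar k:=\max\{k,4\}$. Symmetrization and Dudley's entropy bound \citep[Chapters~4 and~5]{wainwright2019} now give, for $0<\alpha<1$,
\[
 \E\Delta_k\le C\Bigl(\alpha+n^{-1/2}+n^{-1/2}\int_\alpha^1\epsilon^{-\bar k/4}\,d\epsilon\Bigr).
\]
The choice $\alpha=n^{-2/\bar k}$ proves the lemma.
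\end{proof}

\begin{theorem}[Dimension-free excess risk]\label{thm:learning}
Under Assumption~\ref{ass:bounded}, let $\mathcal H$ be affine invariant and set $R_*:=\inf_{h\in\mathcal H}R^{\rm M}(h)$. The output of Algorithm~\ref{alg:learning} has at most $k_*$ features with probability at least $1-1/n$, and
\[
 \E\bigl[R^{\rm M}(\widehat h)-R_*\bigr]+\E|\widehat R-R_*|\le C\varepsilon_{k_*}(n),
\]
where $C$ depends only on $\rho$ and $K$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:learning}]
The covariance $\widehat\Sigma$ of the input under $\PP_n$ satisfies $\widehat\Sigma\preceq\widetilde\Sigma:=n^{-1}\sum_i(x_i-\mu)(x_i-\mu)^\top$. Since $\|x-\mu\|\le2$ and $\E\|x-\mu\|^2\le1$, we have $\E\|\widetilde\Sigma-\Sigma\|_F\le2/\sqrt n$. Changing one observation changes this norm by at most $\sqrt{32}/n$. By McDiarmid's inequality, the event $\Omega:=\{\|\widetilde\Sigma-\Sigma\|_F\le\tau\}$ has probability at least $1-1/n$.

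On $\Omega$, we have $\widehat\Sigma-\widehat B\preceq\Sigma-B$. Theorem~\ref{thm:collapse} then shows that $\widehat h$ has at most $k_*$ features and that $\rank\widehat\Lambda\le k_*$. The same theorem gives $\widehat R\le\inf\widehat{\mathcal D}+1/n$ for every sample. As $\widehat{\mathcal D}(h,0)\le1$, it follows that $\tr\widehat\Lambda\le2\rho^{-2}$. By \eqref{eq:dual} and $B\preceq\widehat B$,
\begin{equation}\label{eq:chain1}
 R_*\le R^{\rm M}(\widehat h)\le\mathcal D(\widehat h,\widehat\Lambda)\le\widehat R+\Delta_{k_*}\qquad\text{on }\Omega.
\end{equation}

Now fix $h\in\mathcal H$ with $R^{\rm M}(h)\le R_*+1/n$, and let $\Lambda$ be its optimal multiplier under $\PP$. Then $\tr\Lambda\le\rho^{-2}$, and
\begin{equation}\label{eq:chain2}
 \widehat R\le\widehat{\mathcal D}(h,\Lambda)+\frac1n\le R_*+\frac2n+\frac{\tau}{\rho^2}+|(\PP_n-\PP)\phi_{h,\Lambda}|.
\end{equation}
The last term has expectation at most $n^{-1/2}$. The quantities $R_*$, $\widehat R$, and $R^{\rm M}(\widehat h)$ lie in $[0,2]$, so the complement of $\Omega$ contributes $O(1/n)$. The result follows from \eqref{eq:chain1}, \eqref{eq:chain2}, Lemma~\ref{lem:uniform}, and $k_*\le k(\rho)$.
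\end{proof}

\begin{remark}[Continuous labels]
Suppose instead that $\mathcal Y=[0,1]^m$ and that $\ell(a,\cdot)$ is convex and Lipschitz, uniformly in $a$. Then $g_y(u)+\|u\|^2$ is jointly convex and Lipschitz on $[-b,b]^k\times\mathcal Y$. The same proof gives the rate $\varepsilon_{k_*+m}(n)$, again with a constant independent of $d$.
\end{remark}

\subsection{A semidefinite program for classification}
From now on, $K\ge2$, an action is a probability vector $a=(a_y)_{y\in\mathcal Y}$, the class $\mathcal H$ consists of all predictors, and
\begin{equation}\label{eq:class-loss}
 \ell(a,y)=1-a_y
\end{equation}
is the error probability of a randomized classifier. The predictor can then be eliminated from the dual objective. Call a nonempty index set $\mathcal I$ \emph{admissible} if the labels $y_i$, $i\in\mathcal I$, are distinct, and let $\bar x_{\mathcal I}$ be the average of the corresponding inputs.

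\begin{proposition}[Finite reformulation]\label{prop:sdp}
Let $(x_i,y_i)$ be finitely many labeled points, let $t_i\in\R$, and let $\Lambda\succeq0$. A predictor $h$ with $\phi_{h,\Lambda}(x_i,y_i)\le t_i$ for all $i$ exists if and only if
\begin{equation}\label{eq:sdp}
 \sum_{i\in\mathcal I}\bigl(1-t_i-\|x_i-\bar x_{\mathcal I}\|_\Lambda^2\bigr)\le1\qquad\text{for every admissible }\mathcal I.
\end{equation}
In that case one may take
\begin{equation}\label{eq:classifier}
 h_y:=g_y+\frac1K\Bigl(1-\sum_{y'}g_{y'}\Bigr),\qquad
 g_y(x):=\max_{i:\,y_i=y}\bigl(1-t_i-\|x-x_i\|_\Lambda^2\bigr)_+,
\end{equation}
where an empty maximum is zero.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:sdp}]
The inequalities $\phi_{h,\Lambda}(x_i,y_i)\le t_i$ state that $h_y\ge g_y$ for every label $y$. A predictor with this property exists exactly when $\sum_yg_y\le1$ everywhere, and then \eqref{eq:classifier} is one. The condition $\sum_yg_y\le1$ means that $\sum_{i\in\mathcal I}(1-t_i-\|x-x_i\|_\Lambda^2)\le1$ for all $x$ and all admissible $\mathcal I$. For every $\Lambda\succeq0$, this sum is maximized at $x=\bar x_{\mathcal I}$.
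\end{proof}

Line 2 of Algorithm~\ref{alg:learning} thus amounts to minimizing $(\rho^2+\tau)\tr\Lambda+n^{-1}\sum_it_i$ over $\Lambda\succeq0$ and $t\in\R^n$, subject to at most $(n+1)^K$ linear constraints \eqref{eq:sdp}. For fixed $K$, this is a semidefinite program of size polynomial in $n$ and $d$. When only two labels occur, the constraints are
\begin{equation}\label{eq:binary}
 t_i\ge0,\qquad t_i+t_j+\tfrac12\|x_i-x_j\|_\Lambda^2\ge1\quad\text{whenever }y_i\ne y_j .
\end{equation}
The program has no rank constraint, and no search over feature spaces is required.

\section{Minimax Rates}\label{sec:minimax}

For the loss \eqref{eq:class-loss} and $0<\rho<1$, define
\[
 \mathcal E_n^{(p)}(\rho,d):=\inf_{\widehat h}\sup_{\PP}\ \E\Bigl[R^{(p)}(\widehat h)-\inf_hR^{(p)}(h)\Bigr].
\]
The supremum is over all distributions on $\BB\times\mathcal Y$, and the outer infimum is over all, possibly randomized, learning rules based on $n$ observations.

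\subsection{A family of hard distributions}
One construction gives the lower bounds for all $p$. The data occupy many small cells. In each cell, one class is a point and the other is split into two nearby points. The budget suffices to superimpose the class means in every cell, but it does not also suffice to merge the split points. A classifier that knows which class is split in each cell does better than guessing, whereas a learner has observed only a small fraction of the cells.

\begin{lemma}[Lower bound from separated cells]\label{lem:lower}
Let $1\le p\le\infty$, $d_0\le d$, and $\delta,\eta\in(0,1]$. Let $u\in\R^{d_0}$ be a unit vector and $G:=\eta I+(1-\eta)uu^\top$. Suppose that $c_i,v_i\in\R^{d_0}$, $i=1,\dots,N$, satisfy the following conditions.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\|c_i\|+\|v_i\|+\delta\le1$, and $u^\top v_i$ does not depend on $i$.
\item $\bar M:=N^{-1}\sum_iv_iv_i^\top$ satisfies $\|\bar M\|_p=\rho^2$ and $\tr(G\bar M)=\rho^2\|G\|_{p'}$.
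\item If $i\ne j$, $\|w-c_i\|\le\delta$, and $\|w'-c_j\|\le\delta$, then $\|w-w'\|_G^2\ge\eta(\delta^2+4\|v_i-v_j\|)$.
\item $N\ge8n/(\eta\rho^2)$.
\end{enumerate}
Then $\mathcal E_n^{(p)}(\rho,d)\ge\eta\delta^2/32$, even if the inputs are known to lie in a fixed subspace of dimension $d_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Embed $\R^{d_0}$ in $\R^d$, extend $G$ by zero, and denote two of the labels by $\pm1$. For $\omega\in\{\pm1\}^N$, define $\PP^\omega$ as follows. Draw a uniform cell $i$ and uniform signs $y$ and $\zeta$ independently, and set
\[
 w:=c_i+\zeta\delta\,\mathbf 1\{y=\omega_i\}\,u,\qquad x:=w+yv_i .
\]
By (i), $\|w\|+\|v_i\|\le1$, so $x\in\BB$.

We first bound the optimal risk under $\PP^\omega$. To each outcome, assign the numbers
\[
 \psi:=\|v_i\|_G^2+2y\langle v_i,w\rangle_G+\frac{\eta\delta^2}4,\qquad t:=\frac12-\frac\psi4 .
\]
Since $G\preceq I$, we have $\psi\le5/4$ and hence $t\ge0$. Consider an outcome $x=w-v_i$ with label $-1$ and an outcome $x'=w'+v_j$ with label $+1$, with values $\psi$ and $\psi'$. Expanding the square gives
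\begin{align*}
 \tfrac12\|x-x'\|_G^2-\psi-\psi'
 &=\tfrac12\|w-w'\|_G^2+\bigl\langle w+w'-\tfrac12(v_i-v_j),\,v_i-v_j\bigr\rangle_G-\tfrac12\eta\delta^2\\
 &\ge\tfrac12\|w-w'\|_G^2-2\eta\|v_i-v_j\|-\tfrac12\eta\delta^2 .
\end{align*}
The inequality uses $G(v_i-v_j)=\eta(v_i-v_j)$ and $\|w+w'-\frac12(v_i-v_j)\|\le2$, both of which follow from (i). If $i\ne j$, the last expression is nonnegative by (iii). If $i=j$, it is nonnegative because $w-w'=\pm\delta u$. Thus \eqref{eq:binary} holds with $\Lambda=G/4$. Moreover, $\E[yw\mid i]=0$, so $\E\psi=\tr(G\bar M)+\eta\delta^2/4$. Proposition~\ref{prop:sdp}, \eqref{eq:dual}, and (ii) now give
\begin{equation}\label{eq:oracle}
 \inf_hR^{(p)}(h)\le\frac{\rho^2\|G\|_{p'}}4+\frac12-\frac{\E\psi}4=\frac12-\frac{\eta\delta^2}{16}\qquad\text{under every }\PP^\omega.
\end{equation}

We next bound the risk of a learning rule when $\omega$ is uniformly distributed. Condition on the training sample, on the cell indices of its observations, which form a set $\mathcal O$, on $(\omega_i)_{i\in\mathcal O}$, and on the randomness of the rule. Then $\widehat h$ is fixed, and the remaining signs $\omega_i$ are independent and uniform. Displace a new observation from cell $i$ by
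\[
 z:=-yv_i\quad\text{if }i\notin\mathcal O,\qquad z:=c_i-x\quad\text{if }i\in\mathcal O .
\]
For every $\omega$, its second moment is $\bar M+\frac{|\mathcal O|}{2N}\delta^2uu^\top$. This matrix has Schatten $p$-norm at most $(1+\kappa)\rho^2$, where $\kappa:=n\delta^2/(2N\rho^2)$. It is therefore feasible to apply $z$ with probability $1/(1+\kappa)$ and to leave the input unchanged otherwise.

If $i\in\mathcal O$, then $x+z=c_i$. If $i\notin\mathcal O$, then $x+z=w$, and the indicator $\mathbf 1\{y=\omega_i\}$ is independent of $y$ once we average over $\omega_i$. Hence $x+z$ is independent of $y$, and the average loss of $\widehat h$ at $x+z$ is at least $1/2$. Since the loss is nonnegative, the average of $R^{(p)}(\widehat h)$ over $\omega$ and the sample is at least
\[
 \frac1{2(1+\kappa)}\ge\frac12-\frac\kappa2\ge\frac12-\frac{\eta\delta^2}{32},
\]
where the last step uses (iv). Subtracting \eqref{eq:oracle} proves the lemma.
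\end{proof}

To place the cells, we use the volume bound that a ball of radius $\alpha$ in $\R^k$ contains at least $(\alpha/\epsilon)^k$ points at mutual distances at least $\epsilon$.

\subsection{Moment budgets}
The dimension $k(\rho)$ obtained from rank collapse is exactly the one that governs the minimax rate.

\begin{theorem}[Minimax rate under moment budgets]\label{thm:minimax}
Let $k:=\min\{d,k(\rho)\}$. There are constants $c,C>0$, depending only on $\rho$ and $K$, such that for all $n\ge3$,
\[
 c\,n^{-2/\max\{k,4\}}\le\mathcal E_n^{(\infty)}(\rho,d)\le C\varepsilon_k(n).
\]
In particular, the minimax rate is $n^{-2/k}$ when $k\ge5$. For any $1\le k\le\min\{d,k(\rho)\}$, the same bounds hold for the class of distributions with $k_*\le k$, and Algorithm~\ref{alg:learning} attains the upper bound without knowing $k$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
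The upper bounds follow from Theorem~\ref{thm:learning}. For the lower bounds, first let $x=0$ almost surely. The worst-case risk is at least the nominal risk, with equality for constant predictors. The excess risk is thus at least that of predicting a coin with success probability $1/2\pm1/(4\sqrt n)$, which is at least $cn^{-1/2}$ by Le Cam's two-point method.

It remains to prove the bound $cn^{-2/k}$. We apply Lemma~\ref{lem:lower} with $d_0=k$, so that the resulting distributions have $k_*\le k$. Since $\rho\sqrt k<1$, we can set
\[
 u:=\frac{(1,\dots,1)^\top}{\sqrt k},\quad
 \alpha:=\frac{1-\rho\sqrt k}{5k+2},\quad
 \eta:=\frac{\alpha^2}9,\quad
 N_0:=\Bigl\lceil\frac{8n}{\eta\rho^2}\Bigr\rceil,\quad
 \delta:=\frac\alpha3N_0^{-1/k}.
\]
For each $l=1,\dots,k$, choose a group of $N_0$ centers $c_i$ at mutual distances at least $3\delta$ in the ball of radius $\alpha$ around $5l\alpha u$. Give each of them the vector $v_i:=\rho\sqrt k\,e_l$, where $e_l$ is the $l$th coordinate vector.

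Then $N=kN_0$ satisfies (iv). Condition (i) holds because $\|c_i\|+\delta\le(5k+2)\alpha$ and $u^\top v_i=\rho$. Condition (ii) holds because $\bar M=\rho^2I_k$ and $\|G\|_1=\tr G$. For (iii), two cells of the same group have $v_i=v_j$ and $\|w-w'\|_G^2\ge\eta\|w-w'\|^2\ge\eta\delta^2$. Two cells of different groups have
\[
 \|w-w'\|_G^2\ge(u^\top(w-w'))^2\ge\alpha^2=9\eta\ge\eta(\delta^2+4\|v_i-v_j\|).
\]
The lemma gives the lower bound $\eta\delta^2/32\ge cn^{-2/k}$. Since $k$ takes at most $k(\rho)$ values, $c$ can be chosen to depend only on $\rho$.
\end{proof}

\subsection{Schatten and Wasserstein budgets}
For finite $p>1$, feature elimination makes the eigenvalues of the multiplier decay polynomially, but they need not vanish. The next theorem shows that this difference changes the dimension-free sample complexity from polynomial to exponential.

\begin{theorem}[Minimax rate under Schatten budgets]\label{thm:schatten}
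Let $1\le p<\infty$. There are constants $c,C>0$, depending only on $p$, $\rho$, and $K$, such that for all $n\ge3$,
\[
 c(\log n)^{1-p}\le\sup_d\mathcal E_n^{(p)}(\rho,d)\le C(\log n)^{1-p}.
\]
The lower bound holds in every dimension $d\ge C\log n$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:schatten}]
We first prove the lower bound. Let $\delta:=(1-\rho)/10$ and $\beta:=\rho\delta^2/4$. Let $m$ be the smallest power of two such that
\[
 N:=2^{m+1}\ge8n\rho^{-2}(m/\beta^2)^{p-1}.
\]
Then $m\le C\log n$, and $2m$ divides $N$. We work in $\R^{m+1}$ with orthonormal basis $u,e_1,\dots,e_m$. Choose $N$ centers at mutual distances at least $4\delta$ in the ball of radius $8\delta$ around the origin. Define $b>0$ by $b^{2p}+m(\beta^2/m)^p=\rho^{2p}$, so that $\beta\le b\le\rho$. Let the $v_i$ take each of the $2m$ values $bu\pm\beta e_l$ equally often, and set $\eta:=(\beta^2/(mb^2))^{p-1}\le1$.

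We have $\bar M=\diag(b^2,(\beta^2/m)I_m)$ and $G=(\bar M/b^2)^{p-1}$. Condition (ii) is therefore the equality case of H\"older's inequality. Condition (i) follows from $\|v_i\|\le\rho+\delta$, and (iv) follows from $\eta\ge(\beta^2/m)^{p-1}$. Condition (iii) holds because $\|w-w'\|_G^2\ge4\eta\delta^2\ge\eta(\delta^2+8\beta)$. Lemma~\ref{lem:lower} gives the lower bound $\eta\delta^2/32\ge c(\log n)^{1-p}$.

We next prove the upper bound. It is trivial for $p=1$, so let $p>1$. Set $C_0:=(p'\rho^{-2p'})^{p-1}$ and
\[
 \mathcal L:=\{\Lambda\succeq0:\lambda_j(\Lambda)\le C_0j^{1-p}\text{ for all }j\}.
\]

\emph{Step 1: the multiplier can be taken in $\mathcal L$.}
Given $h$, let $\Lambda$ be optimal for $R^{(p)}(h)$ in \eqref{eq:dual}. Let $\lambda_j$ be its positive eigenvalues, with orthonormal eigenvectors $u_j$, and put $\sigma_j^2:=u_j^\top\Sigma u_j$. Choose an index set $J$ that minimizes
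\[
 \Psi(J):=\rho^2\|\lambda_J\|_{p'}+\sum_{j\notin J}\lambda_j\sigma_j^2,\qquad\text{where }\lambda_J:=(\lambda_j)_{j\in J}.
\]
Then $\Psi(J)\le\rho^2\|\Lambda\|_{p'}\le1$. Lemma~\ref{lem:elimination} with $P=\sum_{j\in J}u_ju_j^\top$ gives a pair $(h_1,\Lambda_1)$ with $\Lambda_1=\sum_{j\in J}\lambda_ju_ju_j^\top$ and
\begin{equation}\label{eq:comparator}
 \rho^2\|\Lambda_1\|_{p'}+\PP\phi_{h_1,\Lambda_1}\le\Psi(J)+\PP\phi_{h,\Lambda}\le R^{(p)}(h).
\end{equation}
For $j\in J$, the inequality $\Psi(J\setminus\{j\})\ge\Psi(J)$ and the concavity of $s\mapsto s^{1/p'}$ yield
\[
 \lambda_j\sigma_j^2\ge\frac{\rho^2}{p'}\lambda_j^{p'}\|\lambda_J\|_{p'}^{1-p'}\ge\frac{\rho^{2p'}}{p'}\lambda_j^{p'} .
\]
Since $\sum_j\sigma_j^2\le1$, we obtain $\sum_{j\in J}\lambda_j^{p'-1}\le p'\rho^{-2p'}$. As $(p'-1)(p-1)=1$, this implies $\Lambda_1\in\mathcal L$.

\emph{Step 2: uniform convergence over $\mathcal L$.}
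For $x\in\BB$, define
\[
 \bar\phi_{h,\Lambda}(x,y):=\sup_{x'\in\BB}\bigl\{\ell(h(x'),y)-\|x-x'\|_\Lambda^2\bigr\}\le\phi_{h,\Lambda}(x,y).
\]
We claim that
\begin{equation}\label{eq:schatten-uniform}
 \E\sup_{h,\ \Lambda\in\mathcal L}(\PP-\PP_n)\bar\phi_{h,\Lambda}\le C(\log n)^{1-p}.
\end{equation}
By Carl's inequality \citep{carl1981}, an ellipsoid whose $j$th semiaxis is at most $j^{-s}$ can be covered by $2^m$ balls of radius $C_sm^{-s}$, for every $m\ge1$ and in every dimension. Hence, for $\Lambda\in\mathcal L$, the ball $\BB$ has a partition into at most $2^m$ sets whose squared diameters in $\|\cdot\|_\Lambda$ are at most $\epsilon:=Cm^{1-p}$.

Fix $h$, $\Lambda$, and $y$, and write $f:=\ell(h(\cdot),y)$. For each $x\in\BB$, let $T(x)$ be an $\epsilon$-maximizer in the definition of $\bar\phi_{h,\Lambda}(x,y)$. Group the points $x$ according to the pair of partition sets containing $x$ and $T(x)$, and choose a representative of each of the at most $4^m$ groups. If $x_0$ represents the group of $x$, then the $\epsilon$-optimality of $T(x)$ at $x$ and of $T(x_0)$ at $x_0$ gives
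\[
 0\le\bar\phi_{h,\Lambda}(x,y)-\bigl[f(T(x_0))-\|x-T(x_0)\|_\Lambda^2\bigr]
 \le2\epsilon+2\langle x-x_0,T(x)-T(x_0)\rangle_\Lambda\le4\epsilon .
\]
The first inequality holds for every representative. Thus $\bar\phi_{h,\Lambda}(x,y)+\|x\|_\Lambda^2$ is uniformly within $4\epsilon$ of a maximum of $4^m$ affine functions. The function $\|x\|_\Lambda^2$ is within $\epsilon$ of the maximum of its tangent planes at the representatives. All these affine functions have slopes and intercepts bounded in terms of $C_0$.

Affine functions with bounded slopes and intercepts have Rademacher average $O(n^{-1/2})$ on $\BB$. By the contraction inequality and the identity $2\max\{a,a'\}=a+a'+|a-a'|$, the Rademacher average of a pointwise maximum of classes is at most the sum of their Rademacher averages. After symmetrizing and treating each label separately, we find that the left-hand side of \eqref{eq:schatten-uniform} is at most $C(\epsilon+4^mn^{-1/2})$. The choice $m=\lceil\frac18\log_2n\rceil$ proves the claim.

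\emph{Step 3: the learning rule.}
Let $(\widetilde h,\widetilde\Lambda)$ minimize $\rho^2\|\Lambda\|_{p'}+\PP_n\bar\phi_{h,\Lambda}$ over all $h$ and all $\Lambda\in\mathcal L$, to within $1/n$. With $A:=\widetilde\Lambda^{1/2}$, define $\pi(x'):=A^\dagger\operatorname{proj}_{A\BB}(Ax')$, where $\operatorname{proj}$ is the Euclidean projection, and return $\widehat h:=\widetilde h\circ\pi$. The map $\pi$ is continuous, takes values in $\BB$, and satisfies $\|x-\pi(x')\|_{\widetilde\Lambda}\le\|x-x'\|_{\widetilde\Lambda}$ for $x\in\BB$. Hence $\phi_{\widehat h,\widetilde\Lambda}\le\bar\phi_{\widetilde h,\widetilde\Lambda}$ on $\BB\times\mathcal Y$. For any predictor $h$, we combine \eqref{eq:dual}, \eqref{eq:schatten-uniform}, and \eqref{eq:comparator} to obtain
\[
 \E R^{(p)}(\widehat h)
 \le\E\bigl[\rho^2\|\widetilde\Lambda\|_{p'}+\PP_n\bar\phi_{\widetilde h,\widetilde\Lambda}\bigr]+C(\log n)^{1-p}
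 \le R^{(p)}(h)+\frac1n+C(\log n)^{1-p}.
\]
Taking the infimum over $h$ completes the proof.
\end{proof}

\section{Closing Remarks}\label{sec:conclusion}

Under a moment budget, a robust decision never needs more features than the number of directions in which the input variance exceeds the budget. This provides small lossless supports at the robust optimum for arbitrary nonnegative losses, and it determines the exponent of the minimax learning rate. Among the Schatten budgets, only the moment budget permits polynomial rates that are free of the dimension.

The results have some limits. The lossless support depends on the decision, so it cannot in general be fixed before training. The upper and lower rates differ by a logarithm when $k\le4$, and we have not optimized the dependence of the constants on $\rho$. The size of the semidefinite program is exponential in the number of labels, and we do not know whether this can be avoided.

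\begin{thebibliography}{99}

\bibitem{bertsekas1978}
D.~P. Bertsekas and S.~E. Shreve.
\newblock \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{bhagoji2019}
A.~N. Bhagoji, D.~Cullina, and P.~Mittal.
\newblock Lower bounds on adversarial robustness from optimal transport.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{blanchet2019}
J.~Blanchet and K.~Murthy.
\newblock Quantifying distributional model risk via optimal transport.
\newblock \emph{Mathematics of Operations Research}, 44(2):565--600, 2019.

\bibitem{bronshtein1976}
E.~M. Bronshtein.
\newblock $\varepsilon$-entropy of convex sets and functions.
\newblock \emph{Siberian Mathematical Journal}, 17(3):393--398, 1976.

\bibitem{carl1981}
B.~Carl.
\newblock Entropy numbers, $s$-numbers, and eigenvalue problems.
\newblock \emph{Journal of Functional Analysis}, 41(3):290--306, 1981.

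\bibitem{chen2023}
Y.~Chen, Y.~Li, K.~Liu, and F.~Ruan.
\newblock Kernel learning in ridge regression ``automatically'' yields exact low rank solution.
\newblock arXiv:2310.11736, 2023.

\bibitem{cheng2018}
J.~Cheng, R.~L.-Y. Chen, H.~N. Najm, A.~Pinar, C.~Safta, and J.-P. Watson.
\newblock Distributionally robust optimization with principal component analysis.
\newblock \emph{SIAM Journal on Optimization}, 28(2):1817--1841, 2018.

\bibitem{cheramin2022}
M.~Cheramin, J.~Cheng, R.~Jiang, and K.~Pan.
\newblock Computationally efficient approximations for distributionally robust optimization under moment and Wasserstein ambiguity.
\newblock \emph{INFORMS Journal on Computing}, 34(3):1768--1794, 2022.

\bibitem{chizat2020}
L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e.
\newblock Faster Wasserstein distance estimation with the Sinkhorn divergence.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020.

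\bibitem{cover2006}
T.~M. Cover and J.~A. Thomas.
\newblock \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{dhouib2020}
S.~Dhouib, I.~Redko, T.~Kerdoncuff, R.~Emonet, and M.~Sebban.
\newblock A Swiss army knife for minimax optimal transport.
\newblock In \emph{International Conference on Machine Learning}, 2020.

\bibitem{gao2018}
R.~Gao, L.~Xie, Y.~Xie, and H.~Xu.
\newblock Robust hypothesis testing using Wasserstein uncertainty sets.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{trillos2023}
N.~Garc\'ia Trillos, M.~Jacobs, and J.~Kim.
\newblock The multimarginal optimal transport formulation of adversarial multiclass classification.
\newblock \emph{Journal of Machine Learning Research}, 24(45):1--56, 2023.

\bibitem{hundrieser2024}
S.~Hundrieser, T.~Staudt, and A.~Munk.
\newblock Empirical optimal transport between different measures adapts to lower complexity.
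\newblock \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 60(2):824--846, 2024.

\bibitem{jiang2026}
S.~Jiang, J.~Cheng, K.~Pan, and Z.-J.~M. Shen.
\newblock Optimized dimensionality reduction for moment-based distributionally robust optimization.
\newblock \emph{Operations Research}, 74(3):1648--1669, 2026.

\bibitem{langenberg2019}
P.~Langenberg, E.~R. Balda, A.~Behboodi, and R.~Mathar.
\newblock On the effect of low-rank weights on adversarial robustness of neural networks.
\newblock arXiv:1901.10371, 2019.

\bibitem{lee2018}
J.~Lee and M.~Raginsky.
\newblock Minimax statistical learning with Wasserstein distances.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{nietert2024}
S.~Nietert, Z.~Goldfeld, and S.~Shafiee.
\newblock Robust distribution learning with local and global adversarial corruptions.
\newblock arXiv:2406.06509, 2024.

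\bibitem{paty2019}
F.-P. Paty and M.~Cuturi.
\newblock Subspace robust Wasserstein distances.
\newblock In \emph{International Conference on Machine Learning}, pages 5072--5081, 2019.

\bibitem{sinha2018}
A.~Sinha, H.~Namkoong, and J.~Duchi.
\newblock Certifying some distributional robustness with principled adversarial training.
\newblock In \emph{International Conference on Learning Representations}, 2018.

\bibitem{vasan2025}
D.~Vasan.
\newblock Convergence rate of empirical measures in the subspace robust Wasserstein distance.
\newblock arXiv:2512.04462, 2025.

\bibitem{wainwright2019}
M.~J. Wainwright.
\newblock \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{zhang2026}
Y.~Zhang, J.~Peng, and Y.~Yang.
\newblock Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates.
\newblock arXiv:2611.19347, 2026.

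\bibitem{zhu2026}
L.~Zhu, D.~Wu, and Y.~Xie.
\newblock Distributionally robust risk evaluation with low-rank perturbations.
\newblock arXiv:2611.17447, 2026.

\end{thebibliography}
\end{document}
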